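\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\HS}{\mathrm{HS}}

\title{Model selection for tree tensor networks:\\ exact oracle inequalities and exact minimax adaptivity}
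\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares learning over countable collections of full or sparse tree tensor networks. For bounded data and bounded parameters, Michel and Nouy obtained an oracle inequality with a leading constant larger than one and a remainder containing the logarithms of the sample size and of the size of the tree. We prove an oracle inequality with leading constant one and exponential deviations. Its remainder has no logarithm of the sample size, and the logarithm of the size of the tree is replaced by a smaller entropy of the sparsity pattern. In regression, the design, the features and the parameters are arbitrary, and the response only needs a bounded conditional second moment. For bounded responses and in density estimation, the estimator is an average of two networks. The proof controls empirical processes by the Hilbert series of the model class. We deduce that one estimator, built on piecewise constant tensorized functions, attains the minimax rate up to a constant factor on all isotropic, anisotropic and mixed Besov balls above the critical embedding line.
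\end{abstract}

\section{Introduction}

In regression and density estimation, the target $f^\star$ minimizes a risk $\Rc(f)=\E\gamma(f,Z)$, and an estimator computed from $n$ independent copies of $Z$ is judged by its excess risk $\Ec(f)=\Rc(f)-\Rc(f^\star)$. When many model classes $(M_m)_{m\in\Mc}$ are available, one looks for an oracle inequality, which compares the estimator with the best trade-off between approximation error and complexity in the collection. The inequality is called \emph{exact} if the approximation error appears with the constant one. Only then does it bound the difference between the risk of the estimator and the best risk in a misspecified model by a quantity that tends to zero.

The model classes of this paper are tree tensor networks. They are specified by a dimension tree $T_m$, ranks, features and possibly a sparsity pattern, and have $C_m$ free parameters. Michel and Nouy \cite[Theorem 5.2]{MN} proved that a penalized least-squares estimator satisfies
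\begin{equation}\label{eq:MN}
\E\,\Ec(\hat f)\le\frac{1+\varepsilon}{1-\varepsilon}\inf_{m\in\Mc}\Big\{\inf_{M_m}\Ec+KR^2\Big[\frac{b_mC_m}{n\varepsilon^2}\log^+\frac{n\varepsilon^2}{b_mC_m}+\frac{w_m}{n\varepsilon}\Big]\Big\}.
\end{equation}
Here $b_m\asymp1+\log|T_m|$, the weight $w_m$ measures the richness of the collection, and $R$ bounds both the response (or the density) and the product of the operator norms of the tensors. They deduced rates over Besov spaces that are minimax, at best, up to powers of $\log n$.

\medskip
Our main result, Theorem~\ref{thm:main}, provides an estimator $\tilde f$ such that, for each $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:intro}
\Ec(\tilde f)\le\inf_{m\in\Mc}\Big\{\inf_{M_m}\Ec+KR^2\,\frac{H_m+w_m+t}{n}\Big\}.
\end{equation}
The constant $K$ is numerical and the weights are only required to satisfy $\sum_me^{-w_m}\le1$. The complexity $H_m$ depends on the architecture alone and lies between $C_m$ and $C_m(1+\log|T_m|)$. In regression the only assumption is $\E(Y^2|X)\le R^2$. In density estimation, for a density and models bounded by $R$, the same bound holds with $R$ in place of $R^2$. Unlike \eqref{eq:MN}, it does not involve the mass of the reference measure.

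Our second result, Theorem~\ref{thm:rates}, removes the losses in the rates. With piecewise constant features, sparse networks attain the exact minimax order on isotropic, anisotropic and mixed Besov balls. Full networks do so on isotropic and anisotropic balls with integrability $p\ge2$. Removing the factor $\log n$ from \eqref{eq:MN} is only part of the argument. We also use that, for the networks that approximate smooth functions, neither $H_m$ nor $w_m$ carries a logarithmic factor in its leading term.

\medskip
Apart from \cite{MN}, the closest results known to us are the following. Khavari and Rabusseau \cite{KR} bound the pseudo-dimension of a network by $v\asymp C\log|T|$. For bounded responses and a bounded class of dimension $v$, Rakhlin, Sridharan and Tsybakov \cite{RST} obtain an exact inequality with remainder $(v/n)\log(en/v)$. They show that the logarithm is necessary for some classes, so \eqref{eq:intro} cannot follow from a bound on the pseudo-dimension alone. Under $\E(Y^2|X)\le R^2$, Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ} treat one linear space of dimension $C$. They obtain the remainder $R^2C/n$ in expectation and $R^2(C\log(n/C)+t)/n$ in deviation, and show that the moment assumption cannot be dropped.

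Our proof uses no covering numbers. Replacing a net by the dimension of a span of tensor powers is an idea found in \cite{Barvinok}, \cite[Section 3]{Harrow} and \cite{DM}. We turn it into an exponential inequality for offset processes, in the sense of \cite{LRS}, that is valid for every design. The estimator uses a variance correction as in $Q$-aggregation \cite{DRZ,LR}. Averages of two predictors appear in \cite{Audibert,KRV}, and truncated pairwise comparisons in \cite{AC,BBS}. The results are statistical: we give no efficient algorithm, and the constants are not optimized.

\medskip
Section~\ref{sec:ttn} defines the networks and the complexity $H$, and Section~\ref{sec:hilbert} bounds their Hilbert series. Section~\ref{sec:dev} derives deviation bounds. The oracle inequalities are in Section~\ref{sec:oracle} and the rates in Section~\ref{sec:rates}. The longer proofs are in the appendices. The letter $K$ denotes constants that may change from line to line. They are numerical except in Section~\ref{sec:rates} and Appendix~\ref{app:rates}.

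\section{Tree tensor networks}\label{sec:ttn}

\subsection{Full and sparse networks}

Let $\Xc=\Xc_1\times\dots\times\Xc_d$ and let $\phi^\nu_1,\dots,\phi^\nu_{N_\nu}$ be measurable real functions on $\Xc_\nu$, called features. A dimension tree $T$ has root $D=\{1,\dots,d\}$ and leaves $\{\nu\}$, and the children $S(\alpha)$ of an interior node $\alpha$ partition $\alpha$. Given ranks $(r_\alpha)_{\alpha\in T}$ with $r_D=1$ and tensors $\mathbf v=(v^\alpha)_{\alpha\in T}$, define, for $1\le k\le r_\alpha$,
\[
g^{\{\nu\}}_k=\sum_{i=1}^{N_\nu}v^{\{\nu\}}_{k,i}\phi^\nu_i(x_\nu),\qquad
g^\alpha_k=\sum_{(k_\beta)}v^\alpha_{k,(k_\beta)}\prod_{\beta\in S(\alpha)}g^\beta_{k_\beta},\qquad f_{\mathbf v}=g^D_1 .
\]
A sparsity pattern prescribes a non-empty set $\Lambda^\alpha$ of free entries for each $v^\alpha$. The other entries are zero. The network is \emph{full} if all entries are free. We write $\Lambda$ for the disjoint union of the $\Lambda^\alpha$, and $C=|\Lambda|$.

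A \emph{model} $M$ is any non-empty set of functions $f_{\mathbf v}$ with given features, tree, ranks and pattern. The parameters may be unconstrained, or bounded as in \cite{MN}.

\subsection{An entropic complexity}

Expanding the recursion gives
\begin{equation}\label{eq:expand}
f_{\mathbf v}=\sum_{\pi\in\Pi}\Big(\prod_{\ell\in\pi}v_\ell\Big)\phi_\pi ,
\end{equation}
where $\phi_\pi$ is a product of features. Each \emph{monomial} $\pi\in\Pi$ is a subset of $\Lambda$ that contains one entry of each tensor, with indices that agree along the edges of $T$.

\begin{definition}
A vector $\xi\in(0,1]^\Lambda$ is feasible if $\sum_{\ell\in\pi}\xi_\ell\le1$ for all $\pi\in\Pi$. The entropic complexity of the network is
\[
H=C+\inf_{\xi\ \mathrm{feasible}}\ \sum_{\ell\in\Lambda}\log(1/\xi_\ell).
\]
\end{definition}

The number $H/C-1$ is an instance of the entropy of a convex corner \cite{CKLMS}. Taking $\xi_\ell=|\Lambda^\alpha|/C$ on $\Lambda^\alpha$ gives
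\begin{equation}\label{eq:Hbound}
C\le H\le C+\sum_{\alpha\in T}|\Lambda^\alpha|\log\frac{C}{|\Lambda^\alpha|}\le C(1+\log|T|).
\end{equation}
Thus $H\asymp C$, whatever the size of the tree, if the sizes of the tensors decay geometrically. Sparsity allows a further gain, because in a direct sum of networks $\xi$ can be chosen separately for each summand.

\section{Hilbert series of tree tensor networks}\label{sec:hilbert}

For a class $G$ of real functions on a set $\Zc$, let $g^{\otimes k}(z_1,\dots,z_k)=g(z_1)\cdots g(z_k)$ and
\[
h_G(k)=\dim\mathrm{span}\{g^{\otimes k}:g\in G\},\qquad \HS_G(\zeta)=\sum_{k\ge0}h_G(k)\zeta^k\quad(0<\zeta<1),
\]
with $h_G(0)=1$. We call $\HS_G$ the Hilbert series of $G$.

\begin{lemma}\label{lem:rules}
For a fixed function $a$, we have $\HS_{aG}\le\HS_G$ and $\HS_{\{a\}}(\zeta)\le(1-\zeta)^{-1}$. For two classes, $\HS_{G+G'}\le\HS_G\,\HS_{G'}$.
\end{lemma}
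\begin{proof}
The first two claims follow from $(ag)^{\otimes k}=a^{\otimes k}g^{\otimes k}$ and $h_{\{a\}}\le1$. The function $(g+g')^{\otimes k}$ is a linear combination of the symmetrizations of $g^{\otimes j}\otimes g'^{\otimes(k-j)}$. Hence $h_{G+G'}(k)\le\sum_jh_G(j)h_{G'}(k-j)$.
\end{proof}

\begin{proposition}\label{prop:HS}
Every model satisfies $\HS_M(\zeta)\le e^{H-C}(1-\zeta)^{-C}$.
\end{proposition}
\begin{proof}
Let $A_k\subset\N_0^\Lambda$ be the set of sums of $k$ indicator vectors of monomials. By \eqref{eq:expand}, $f_{\mathbf v}^{\otimes k}=\sum_{a\in A_k}\mathbf v^aF_a$ with functions $F_a$ independent of $\mathbf v$, so $h_M(k)\le|A_k|$. The sets $A_k$ are disjoint, since the coordinates of $a\in A_k$ sum to $k|T|$. For feasible $\xi$ and $a\in A_k$ we have $\langle\xi,a\rangle\le k$. Therefore
\[
\HS_M(\zeta)\le\sum_{a\in\N_0^\Lambda}\zeta^{\langle\xi,a\rangle}=\prod_{\ell\in\Lambda}\frac1{1-\zeta^{\xi_\ell}}\le\prod_{\ell\in\Lambda}\frac{1}{\xi_\ell(1-\zeta)},
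\]
where we used $\zeta^{s}\le1-s(1-\zeta)$ for $s\in[0,1]$. It remains to optimize in $\xi$.
\end{proof}

\section{Deviation bounds for tree tensor networks}\label{sec:dev}

Let $Z_1,\dots,Z_n$ be independent with law $P$ on $\Zc$, and let $P_n$ be their empirical measure. Set
\[
\kappa(s)=\min(s^2,1).
\]
We assume that $G$ consists of measurable functions and has a countable subset that is sequentially dense for pointwise convergence. This makes the suprema below measurable. It holds for all classes we use, because they are continuously parametrized by subsets of Euclidean spaces.

\begin{definition}
A measurable function $u:\Zc\times\R\to\R$ is admissible if, for each $z$, the function $u(z,\cdot)$ is $1$-Lipschitz, vanishes at $0$, and takes a single value on $\{s:|s|\ge1\}$. We write $u_g(z)=u(z,g(z))$.
\end{definition}

Two examples are $\kappa/2$ and the odd function
\[
\chi(s)=\mathrm{sign}(s)\min\big(|s|,(1-|s|)_+\big),
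\]
which is the identity on $[-1/2,1/2]$.

\begin{proposition}\label{prop:offset}
Let $u$ be admissible, $0<\lambda\le1/20$ and $z_1,\dots,z_n\in\Zc$. For independent uniform signs $\epsilon_i$,
\[
\E\sup_{g\in G}\exp\Big(\lambda\sum_{i=1}^n\epsilon_iu_g(z_i)-2\lambda^2\sum_{i=1}^n\kappa(g(z_i))\Big)\le\HS_G\Big(\frac1{1+\lambda^2}\Big).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:offset}.\end{proof}

The right-hand side depends neither on $n$ nor on the points $z_i$. Symmetrization gives the form used later.

\begin{proposition}\label{prop:dev}
Let $u$ be admissible, $0<\lambda\le1/20$, $t>0$ and
\[
\Delta=\frac{\log\HS_G(1/(1+\lambda^2))+t}{\lambda n}.
\]
With probability at least $1-4e^{-t}$, all $g\in G$ satisfy
\begin{gather}
P_n\kappa(g)\le\tfrac32P\kappa(g)+5\Delta,\qquad P\kappa(g)\le\tfrac32P_n\kappa(g)+5\Delta,\label{eq:iso}\\
|(P-P_n)u_g|\le5\lambda P\kappa(g)+3\Delta.\label{eq:dev}
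\end{gather}
\end{proposition}
\begin{proof}See Appendix~\ref{app:dev}.\end{proof}

If $G=a(M-f_0)$ for a model $M$ and fixed functions $a$ and $f_0$, Section~\ref{sec:hilbert} gives
\begin{equation}\label{eq:logHS}
\log\HS_G\big(1/(1+\lambda^2)\big)\le H+2C\log(1+\lambda^{-2}).
\end{equation}
If $G=M-M'$, the left-hand side is at most the sum of these bounds for $M$ and $M'$.

\section{Exact oracle inequality for least-squares inference}\label{sec:oracle}

Let $(M_m)_{m\in\Mc}$ be a countable collection of models, with arbitrary features, trees, ranks and patterns, and with complexities $C_m$ and $H_m$. Fix weights with $\sum_me^{-w_m}\le1$. The choice of \cite{MN} is allowed: $w_m=C_m+\log\mathcal N_{C_m}$, where $\mathcal N_c$ counts the models with $c$ parameters. Let $\Fc$ be the disjoint union of the models. Each $f\in\Fc$ thus comes with an index $m$, and we write $\pen(f)=\pen(m)$.

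\subsection{Settings and estimator}

We consider three settings, each with a known constant $R$.
\begin{itemize}
\item[(B)] \emph{Bounded regression.} $Z=(X,Y)$ and $|Y|\le R$.
\item[(H)] \emph{Heavy-tailed regression.} $Z=(X,Y)$ and $\E(Y^2|X)\le R^2$.
\item[(D)] \emph{Density estimation.} $Z=X$ has a density $f^\star\le R$ with respect to a finite measure $\mu$, and all $f\in\Fc$ satisfy $|f|\le R$ outside a common null set.
\end{itemize}
In regression, $\mu$ is the law of $X$, $f^\star(x)=\E(Y|X=x)$ and $\gamma(f,z)=(y-f(x))^2$. In (D), $\gamma(f,x)=\|f\|_{2,\mu}^2-2f(x)$. In all cases $\Ec(f)=\|f-f^\star\|^2_{2,\mu}$.

\emph{From now on $R=1$.} To reduce to this case, divide the functions and $Y$ by $R$, and in (D) multiply $\mu$ by $R$. In the original units, the penalties and remainders below are multiplied by $R^2$ in regression and by $R$ in (D).

Let $[s]$ be the projection of $s$ onto $[-1,1]$ in (B) and (D), and onto $[-4,4]$ in (H). We compare two functions through an antisymmetric statistic $\Gamma$. In (B) and (D),
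\[
\Gamma(f,f')(z)=\bar\gamma(f,z)-\bar\gamma(f',z),\qquad \bar\gamma=\min(\gamma,8)\text{ in (B)},\quad\bar\gamma=\gamma\text{ in (D)}.
\]
In (H), we truncate the expression $f^2-f'^2-2y(f-f')$ as follows:
\begin{equation}\label{eq:GammaH}
\Gamma(f,f')(x,y)=W(f(x))-W(f'(x))-2y\,\chi_{a(y)}\big(f(x)-f'(x)\big),
\end{equation}
where, with $B=1000$,
\[
W(s)=[s]^2+3\min(|s-[s]|,16),\qquad\chi_a(s)=a\chi(s/a),\qquad a(y)=\frac{16}{\max(1,|y|/B)}.
\]
In all settings, let
\[
Q(f,f')=\tfrac1{18}P\kappa(f-f'),\qquad Q_n(f,f')=\tfrac1{18}P_n\kappa(f-f').
\]

\begin{definition}
A finitely supported probability measure $\rho$ on $\Fc$ is balanced if, for all $f\in\Fc$,
\begin{equation}\label{eq:balanced}
\int\big\{P_n\Gamma(f',f)+\pen(f')-\pen(f)+Q_n(f',f)\big\}\,d\rho(f')\le2\iint Q_n\,d\rho\,d\rho+\frac1n .
\end{equation}
The associated estimator is $\tilde f=\int[f]\,d\rho(f)$.
\end{definition}

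\begin{proposition}\label{prop:exist}
For every non-negative penalty, a balanced measure exists and can be chosen as a measurable function of the data. In (B) and (D), let $\crit(f)=P_n\bar\gamma(f,\cdot)+\pen(f)$. If $(f_1,f_2)$ minimizes
\[
\crit(f_1)+\crit(f_2)-Q_n(f_1,f_2)
\]
over $\Fc^2$ up to $1/n$, then $(\delta_{f_1}+\delta_{f_2})/2$ is balanced.
\end{proposition}
\begin{proof}See Appendix~\ref{app:exist}.\end{proof}

\subsection{Oracle inequalities}

\begin{theorem}\label{thm:main}
There are numerical constants $K_1,K_2$ with the following property. In any of the three settings, assume that
\[
\pen(m)\ge K_1\frac{H_m+w_m}{n}\qquad(m\in\Mc),
\]
and let $\tilde f$ be the estimator associated with a balanced measure. Then for every $t>0$, with probability at least $1-e^{-t}$,
\[
\Ec(\tilde f)\le\inf_{m\in\Mc}\Big\{\inf_{f\in M_m}\Ec(f)+\pen(m)\Big\}+K_2\frac{1+t}{n}.
\]
In particular, the same bound holds for $\E\,\Ec(\tilde f)$ with $t=1$.
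\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The estimator does not depend on $t$ and does not split the sample. Averaging cannot be replaced by selection: already for two functions, a rule that returns one of them loses an amount of order $n^{-1/2}$ in the worst case \cite{JRT}. If a leading constant larger than one is acceptable, the same proof ingredients apply to the selection of a single network.

\begin{proposition}\label{prop:select}
There are numerical constants $K_3,K_4$ with the following property. In (B) or (D), let $\varepsilon\in(0,1)$ and
\[
\pen(m)\ge K_3\frac{H_m+C_m\log(1/\varepsilon)+w_m}{n\varepsilon}.
\]
If $\hat f$ minimizes $\crit$ over $\Fc$ up to $1/n$, then with probability at least $1-e^{-t}$,
\[
\Ec([\hat f])\le\frac{1+\varepsilon}{1-\varepsilon}\inf_{m\in\Mc}\Big\{\inf_{M_m}\Ec+2\,\pen(m)\Big\}+\frac{K_4(1+t)}{n\varepsilon(1-\varepsilon)}.
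\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

The models of \cite{MN} are bounded by $R$. On them $\bar\gamma=\gamma$ and $[f]=f$, so $\hat f$ is the selection rule of that paper with a new penalty.

\section{Exact minimax adaptivity for smoothness classes}\label{sec:rates}

We now consider regression on $[0,1)^d$, where $X$ has a density bounded by a constant $c_X$.

\subsection{Tensorized functions and collections of networks}

Fix a resolution $L\ge2$. A function that is constant on the dyadic cubes of side $2^{-L}$ is a function of $dL$ binary digits. As in \cite{AN}, we order the digits by scale: the $l$-th digit of $x_\nu$ is the variable $i_a$ at \emph{site} $a=(l-1)d+\nu$. The features at a site are the indicators of $i_a=0$ and $i_a=1$. The tree $T_L$ is linear, with interior nodes $\{1,\dots,a\}$ for $2\le a\le dL$. We write $E_L$ for the orthogonal projection onto these piecewise constant functions.

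The collection $\Mc^{\rm full}$ contains the full networks for all $L$ and all ranks. The collection $\Mc^{\rm sparse}$ also allows all patterns. Parameters are unconstrained. The respective weights are
\[
w_m=L+\sum_{\alpha\in T_L}r_\alpha\qquad\text{and}\qquad w_m=L+\sum_{\alpha\in T_L}\big(r_\alpha+\len(\Lambda^\alpha)\big).
\]
To define $\len(\Lambda^\alpha)$, list the multi-indices of $\Lambda^\alpha$ in lexicographic order as $\ell^1,\ell^2,\dots$, put $\ell^0=0$, and set
\[
\len(\Lambda^\alpha)=3\sum_{j\ge1}\sum_i\log\big(2+|\ell^j_i-\ell^{j-1}_i|\big).
\]
Since $\sum_{k\in\Z}(2+|k|)^{-3}<1/3$, the sum of $e^{-\len}$ over all non-empty patterns at a node is at most $1/2$. Also $\sum_{r\ge1}e^{-r}<1$. Hence $\sum_me^{-w_m}\le1$ for both collections.

\subsection{Besov classes and complexity of wavelet expansions}

Let $0<p,q\le\infty$. Let $\mathcal B$ be the set of restrictions to $[0,1)^d$ of a centered ball of positive radius in one of the following Besov spaces on $\R^d$.
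\begin{center}
\begin{tabular}{l|c|c}
space & $\sigma$ & $\delta$\\\hline
isotropic, $B^s_q(L^p)$ & $s/d$ & $0$\\
anisotropic, $AB^{(s_1,\dots,s_d)}_q(L^p)$ & $(s_1^{-1}+\dots+s_d^{-1})^{-1}$ & $0$\\
dominating mixed smoothness, $MB^s_q(L^p)$ & $s$ & $d-1$
\end{tabular}
\end{center}
We assume $\sigma>(1/p-1/2)_+$, so that the space lies above the critical line for the embedding in $L^2$.

We use the wavelet characterizations of these spaces, from \cite[Theorems 1.64 and 5.23]{Triebel} and \cite[Theorem 2.12]{Vybiral}, in the following form. Let $\psi^0,\psi^1$ be a compactly supported Daubechies scaling function and wavelet, sufficiently smooth and at least $C^1$. There is an orthonormal basis of $L^2(\R^d)$ consisting of complete families of translates
\[
2^{|\bj|/2}\prod_{\nu=1}^d\psi^{e_\nu}(2^{j_\nu}x_\nu-k_\nu),\quad\mathbf k\in\Z^d,\qquad|\bj|=j_1+\dots+j_d,
\]
with $e_\nu\in\{0,1\}$ and \emph{levels} $\bj$ in a set $\Jc\subset\N_0^d$, such that the quasi-norm is equivalent to
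\begin{equation}\label{eq:besov}
\Big\|\big(2^{|\bj|(\sigma+1/2-1/p)}\|\theta_\bj\|_{\ell^p}\big)_{\bj\in\Jc}\Big\|_{\ell^q}.
\end{equation}
Here $\theta_\bj$ collects the coefficients of level $\bj$. In the mixed case $\Jc=\N_0^d$. In the other cases $\Jc$ contains $0$ and is at bounded Hausdorff distance from a half-line whose direction has positive coordinates. In all cases at most $K(1+l)^\delta$ levels satisfy $|\bj|=l$. Wavelets are used only in the analysis.

\begin{proposition}\label{prop:encode}
Let $g$ be a finite combination of basis functions with $|\bj|\le J<L$, of which $N_\bj$ have level $\bj$.
\begin{itemize}
\item[(i)] For each $\vartheta\in(0,1)$, $E_Lg$ belongs to a model of $\Mc^{\rm sparse}$ with
\[
H_m+w_m\le K\sum_\bj N_\bj^{\vartheta}\,2^{(1-\vartheta)|\bj|}+KL^{d+2}.
\]
\item[(ii)] If $\delta=0$, $E_Lg$ belongs to a model of $\Mc^{\rm full}$ with $H_m+w_m\le K(2^J+L^4)$.
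\end{itemize}
The constant $K$ depends only on the basis and on $\vartheta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:encode}.\end{proof}

\subsection{Rates of convergence}

\begin{theorem}\label{thm:rates}
Let $\tilde f$ be the estimator of Theorem~\ref{thm:main} in (B) or (H), with the collection $\Mc^{\rm sparse}$ and $\pen(m)=K_1(H_m+w_m)/n$. For every class $\mathcal B$ as above, there is a constant $K$, depending only on $\mathcal B$ and $c_X$, such that for all $n\ge2$ and all distributions with $f^\star\in\mathcal B$,
\begin{equation}\label{eq:rate}
\E\|\tilde f-f^\star\|_{2,\mu}^2\le K\,n^{-\frac{2\sigma}{2\sigma+1}}\,(\log n)^{\delta\left(1-\frac{2}{q(2\sigma+1)}\right)_+}.
\end{equation}
If $\delta=0$ and $p\ge2$, the same holds with $\Mc^{\rm full}$. In (B), both statements also hold for the estimator $[\hat f]$ of Proposition~\ref{prop:select}, with $\varepsilon=1/2$ and the smallest penalty allowed there.

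Conversely, for large $n$, the worst-case risk of any estimator is at least a positive constant times the right-hand side of \eqref{eq:rate}, even for uniform $X$ and $|Y|\le1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofrates}.\end{proof}

We do not claim these minimax orders as new. Adaptation without logarithmic loss is known for dedicated collections of wavelets or piecewise polynomials in various ranges of parameters; see \cite{BM,Ak1,Ak2}. Theorem~\ref{thm:rates} shows that a single collection of tensor networks achieves it on all three scales.

In comparison, the isotropic and anisotropic rates of \cite[Section 6.3]{MN} carry a factor $(\log n)^{4\sigma/(2\sigma+1)}$. They lose a further arbitrarily small power of $n$ when the degree of the features is too low for the smoothness. For full networks and anisotropic smoothness they lose a fixed power of $n$, even for $p\ge2$.

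\begin{remark}
For mixed smoothness, \cite{MN} states the logarithmic exponent $4s/(2s+1)$ in every dimension. By the lower bound above, this cannot hold uniformly over the ball when it is smaller than the exponent in \eqref{eq:rate}, for instance if $p=q=2$ and $d\ge4$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{Ak1} N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. \emph{Math. Methods Statist.} 21, 2012.
\bibitem{Ak2} N. Akakpo. Multivariate intensity estimation via hyperbolic wavelet selection. \emph{J. Multivariate Anal.} 161, 2017.
\bibitem{AN} M. Ali and A. Nouy. Approximation theory of tree tensor networks: tensorized multivariate functions. arXiv:2101.11932.
\bibitem{Audibert} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem{AC} J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Ann. Statist.} 39, 2011.
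\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.
\bibitem{Barvinok} A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.} 2, 2002.
\bibitem{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 2001.
\bibitem{CKLMS} I. Csisz\'ar, J. K\"orner, L. Lov\'asz, K. Marton and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica} 10, 1990.
\bibitem{DRZ} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40, 2012.
\bibitem{DM} S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.
\bibitem{DL} I. Daubechies and J. Lagarias. Two-scale difference equations II. \emph{SIAM J. Math. Anal.} 23, 1992.
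\bibitem{Harrow} A. Harrow. The church of the symmetric subspace. arXiv:1308.6595.
\bibitem{JRT} A. Juditsky, P. Rigollet and A. Tsybakov. Learning by mirror averaging. \emph{Ann. Statist.} 36, 2008.
\bibitem{KRV} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{KR} B. Khavari and G. Rabusseau. Lower and upper bounds on the pseudo-dimension of tensor network models. \emph{NeurIPS}, 2021.
\bibitem{KS} D. Kinderlehrer and G. Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem{LR} G. Lecu\'e and P. Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.} 42, 2014.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
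\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{MN} B. Michel and A. Nouy. Learning with tree tensor networks: complexity estimates and model selection. \emph{Bernoulli} 28:910--936, 2022. Numbering refers to arXiv:2007.01165.
\bibitem{MVZ} J. Mourtada, T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919.
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli} 23:789--824, 2017.
\bibitem{Triebel} H. Triebel. \emph{Theory of Function Spaces III}. Birkh\"auser, 2006.
\bibitem{Tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Vybiral} J. Vyb\'iral. Function spaces with dominating mixed smoothness. \emph{Dissertationes Math.} 436, 2006.
\end{thebibliography}

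\appendix

\section{Proofs of Section~\ref{sec:dev}}

\subsection{A trace inequality and a contraction principle}

Let $\varphi(s)=(s,s^2)/(1+s^2)\in\R^2$, so that $\|\varphi(s)\|_\infty\le1$. Let $\eta,\eta_1,\dots,\eta_n$ be independent and uniform on $\{-\frac12,\frac12\}^2$. Note that $1+\langle\eta,\varphi(s)\rangle\ge0$. Fix $z_1,\dots,z_n$ and write $g_i=g(z_i)$.

\begin{lemma}\label{lem:trace}
For $\lambda>0$ and $\zeta=1/(1+\lambda^2)$,
\[
\E\sup_{g\in G}\prod_{i=1}^n\big(1+\langle\eta_i,\varphi(g_i)\rangle\big)e^{-\lambda^2\kappa(g_i)}\le\HS_G(\zeta).
\]
\end{lemma}
\begin{proof}
Define
\[
b(s)=\begin{pmatrix}1\\ s/\sqrt\zeta\end{pmatrix},\qquad
A_i=\begin{pmatrix}1&\sqrt\zeta\,\eta_{i,1}/2\\ \sqrt\zeta\,\eta_{i,1}/2&\zeta(1+\eta_{i,2})\end{pmatrix}.
\]
The matrix $A_i$ is positive definite, and
\[
\frac{\langle b(s),A_ib(s)\rangle}{\|b(s)\|^2}=\frac{1+\langle\eta_i,\varphi(s)\rangle}{1+\lambda^2s^2/(1+s^2)}\ge\big(1+\langle\eta_i,\varphi(s)\rangle\big)e^{-\lambda^2\kappa(s)}.
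\]
The product in the lemma is thus at most the Rayleigh quotient of $A=\bigotimes_iA_i$ at $\Psi(g)=\bigotimes_ib(g_i)$.

Index the coordinates of $(\R^2)^{\otimes n}$ by subsets $S\subset\{1,\dots,n\}$. Then $\Psi(g)_S=\zeta^{-|S|/2}\prod_{i\in S}g_i$. The part of $\Psi(g)$ supported on sets of size $k$ is the image of $g^{\otimes k}$ under a fixed linear map. These parts therefore span a space $V_k$ of dimension at most $h_G(k)$. Let $\mathsf P$ be the orthogonal projector onto $\bigoplus_kV_k$. This space is deterministic and contains every $\Psi(g)$.

Since $A$ is positive, all the Rayleigh quotients are at most $\mathrm{Tr}(\mathsf PA\mathsf P)$. By independence, $\E A=\mathrm{diag}(1,\zeta)^{\otimes n}$, which acts on $V_k$ as multiplication by $\zeta^k$. Hence $\E\,\mathrm{Tr}(\mathsf PA\mathsf P)=\sum_k\zeta^k\dim V_k\le\HS_G(\zeta)$.
\end{proof}

The next lemma is a multiplicative version of the two-point argument used for vector contraction in \cite{Maurer}.

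\begin{lemma}\label{lem:contract}
Let $v:\R\to\R$ satisfy $v(0)=0$ and $|v(s)-v(s')|\le\frac14\|\varphi(s)-\varphi(s')\|_\infty$. For every bounded $F:G\to[0,\infty)$, every $i$, and a uniform sign $\epsilon$,
\[
\E\sup_gF(g)\big(1+\epsilon v(g_i)\big)\le\E\sup_gF(g)\big(1+\langle\eta,\varphi(g_i)\rangle\big).
\]
\end{lemma}
\begin{proof}
Fix $g,g'\in G$, and denote the corresponding values by $F,v,\varphi$ and $F',v',\varphi'$. Put $x=|F-F'|$ and $y=\|F\varphi-F'\varphi'\|_\infty$. We have $F\|\varphi-\varphi'\|_\infty\le x+y$ and $|v'|\le1/4$. So
\[
Fv-F'v'=F(v-v')+(F-F')v'\le\frac x2+\frac y4\le\max\Big(x,\frac y2\Big)\le\E\big|F-F'+\langle\eta,F\varphi-F'\varphi'\rangle\big|.
\]
The last step is Jensen's inequality, applied once unconditionally and once conditionally on the coordinate of $\eta$ at which $y$ is attained. Since $2\max(s,s')=s+s'+|s-s'|$, we obtain
\[
\tfrac12F(1+v)+\tfrac12F'(1-v')\le\E\max\big\{F(1+\langle\eta,\varphi\rangle),\,F'(1+\langle\eta,\varphi'\rangle)\big\}.
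\]
Taking the supremum over $g$ and $g'$ concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:offset}}\label{app:offset}

By admissibility, $\beta\mapsto u(z,\tan\beta)$ extends to a $\pi$-periodic function on $\R$. This function is $2$-Lipschitz, because $\tan'\le2$ on $[-\pi/4,\pi/4]$ and it is constant on $[\pi/4,3\pi/4]$. Moreover $\varphi(\tan\beta)=\frac12(\sin2\beta,1-\cos2\beta)$, so
\[
\|\varphi(\tan\beta)-\varphi(\tan\beta')\|_2=|\sin(\beta-\beta')|\ge\tfrac2\pi\,\mathrm{dist}(\beta-\beta',\pi\Z).
\]
It follows that $|u(z,s)-u(z,s')|\le\pi\sqrt2\,\|\varphi(s)-\varphi(s')\|_\infty$. As $\pi\sqrt2\,\lambda\le1/4$, Lemma~\ref{lem:contract} applies to $v=\lambda u(z_i,\cdot)$. We apply it for $i=1,\dots,n$ in turn, conditionally on the other variables, with the other factors absorbed in $F$. They are non-negative and bounded. Lemma~\ref{lem:trace} then gives
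\[
\E\sup_g\prod_i\big(1+\lambda\epsilon_iu_g(z_i)\big)e^{-\lambda^2\kappa(g_i)}\le\HS_G\big(1/(1+\lambda^2)\big).
\]
Finally, $1+s\ge e^{s-s^2}$ for $|s|\le1/2$, and $u_g^2\le\kappa(g)$. \qed

\subsection{Proof of Proposition~\ref{prop:dev}}\label{app:dev}

Let
\[
\Xi=n\sup_g\big\{(P-P_n)u_g-2\lambda(P+P_n)\kappa(g)\big\},
\]
and let $(Z_i')$ be an independent copy of the sample. By Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$,
\[
\E e^{\lambda\Xi/2}\le\E\exp\Big(\frac\lambda2\sup_g\sum_i\Big\{\epsilon_i\big(u_g(Z_i')-u_g(Z_i)\big)-2\lambda\kappa(g(Z_i'))-2\lambda\kappa(g(Z_i))\Big\}\Big).
\]
Split the supremum into one for each sample. The Cauchy--Schwarz inequality and Proposition~\ref{prop:offset} bound the right-hand side by $\HS_G(1/(1+\lambda^2))$. By Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:sym}
(P-P_n)u_g\le2\lambda(P+P_n)\kappa(g)+2\Delta\qquad(g\in G).
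\end{equation}
We use this for the four admissible functions $\pm u$ and $\pm\kappa/2$. The last two give $|(P-P_n)\kappa(g)|\le\frac15(P+P_n)\kappa(g)+4\Delta$, which is \eqref{eq:iso}. Inserting \eqref{eq:iso} in \eqref{eq:sym} for $\pm u$ gives \eqref{eq:dev}. \qed

\section{Proofs of Section~\ref{sec:oracle}}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

All terms of \eqref{eq:balanced} are continuous in the parameters within each model. We may therefore replace each model by a fixed countable dense subset. If a balanced measure with rational masses exists for every sample, the first one in a fixed enumeration is a measurable choice.

In (B) and (D), the criterion is bounded below. Comparing $(f_1,f_2)$ with $(f,f_2)$ gives
\[
\crit(f_1)-\crit(f)+Q_n(f_2,f)\le Q_n(f_1,f_2)+1/n.
\]
The same holds with $f_1$ and $f_2$ exchanged. The average of the two inequalities is \eqref{eq:balanced} for $\rho=(\delta_{f_1}+\delta_{f_2})/2$.

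In (H), consider the kernel
\[
\mathcal K(f',f)=P_n\Gamma(f',f)+\pen(f')-\pen(f)+\tfrac19P_n\big(1-e^{-(f'-f)^2}\big).
\]
Its last term lies between $Q_n$ and $2Q_n$, and the rest is antisymmetric. It is thus enough to find $\rho$ such that
\begin{equation}\label{eq:VI}
\int\mathcal K(f',f)\,d\rho(f')\le\iint\mathcal K\,d\rho\,d\rho+1/n\qquad(f\in\Fc).
\end{equation}
Fix $f_*\in\Fc$. As $\Gamma$ is bounded, $\mathcal K(\cdot,f)\le\mathcal K(\cdot,f_*)$ when $\pen(f)$ is large enough. We may discard these $f$ and assume that the penalty is bounded.

Then $\mathcal K$ is a finite sum of bounded functions of one argument and of terms $k(f'(X_i)-f(X_i))$. Each $k$ is either Gaussian, or continuous, piecewise linear and compactly supported, so its Fourier transform is integrable. By Fourier inversion, $\mathcal K(f',f)=\langle Ax_{f'},x_f\rangle$ for a bounded family $(x_f)$ in a real Hilbert space and a bounded operator $A$.

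Let $\mathcal C$ be the closed convex hull of the $x_f$. For finitely supported probability measures $\rho,\rho'$, we have $\iint\mathcal K\,d(\rho-\rho')\,d(\rho-\rho')\le0$, since the Gaussian kernel is positive definite. Hence $-A$ is monotone on $\mathcal C$. A continuous monotone map $F$ on a non-empty, closed, bounded and convex subset of a Hilbert space admits a point $x$ of this set with $\langle F(x),y-x\rangle\ge0$ for all $y$ in the set \cite[Chapter III, Theorem 1.4]{KS}. So there is $x\in\mathcal C$ with $\langle Ax,x_f\rangle\le\langle Ax,x\rangle$ for all $f$. Approximating $x$ in norm by a finite convex combination with rational coefficients gives \eqref{eq:VI}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\omega_f=|f-[f]|$ and
\[
\bar\Ec(f)=\Ec([f])+P\kappa(\omega_f).
\]
In all settings $Ph^2\le\|h\|_{2,\mu}^2$ for functions $h$ on $\Xc$. We may assume that the infimum in the theorem is finite. Fix a deterministic $f_0\in\Fc$ such that $\Ec(f_0)+\pen(f_0)$ is within $1/n$ of it. Let $\Omega=\{z:|f_0(x)|>20\}$, which is a null set in (D).

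\paragraph{Step 1: the gain from averaging.}
For a finitely supported $\rho$ and $\tilde f=\int[f]\,d\rho$,
\[
\int\bar\Ec\,d\rho-\Ec(\tilde f)=\frac12\iint\Big\{\|[f]-[f']\|_{2,\mu}^2+P\kappa(\omega_f)+P\kappa(\omega_{f'})\Big\}\,d\rho(f)\,d\rho(f').
\]
Since $\sqrt\kappa$ is subadditive, $\kappa(f-f')\le3\{([f]-[f'])^2+\kappa(\omega_f)+\kappa(\omega_{f'})\}$. Therefore
\begin{equation}\label{eq:gain}
\Ec(\tilde f)\le\int\bar\Ec\,d\rho-3\iint Q\,d\rho\,d\rho.
\end{equation}

\paragraph{Step 2: the mean of $\Gamma$.}
We claim that, for all $f\in\Fc$,
\begin{equation}\label{eq:mean}
\bar\Ec(f)-\Ec(f_0)\le P\Gamma(f,f_0)+\tfrac13Q(f,f_0)-256P(\Omega).
\end{equation}
In (D), the left-hand side equals $P\Gamma(f,f_0)$. In (B), we have $|y-f|=|y-[f]|+\omega_f$ and $\gamma([f],z)\le4$, so
\begin{equation}\label{eq:clip}
\bar\gamma(f,z)\ge\gamma([f],z)+\kappa(\omega_f(x)).
\end{equation}
Also $\bar\gamma(f_0,\cdot)\le\gamma(f_0,\cdot)-(19^2-8)\mathbf 1_\Omega$, and \eqref{eq:mean} follows.

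In (H), fix $x$ and let $s=f(x)-f_0(x)$. The numbers $\chi_{a(y)}(s)$ and $\chi_{16}(s)$ differ by at most $\min(|s|,8)$. They are equal unless $|y|>B$ and $|s|>8B/|y|$, that is, unless $|y|\min(|s|,8)>8B$. Since $\E(Y^2|X)\le1$,
\[
2\,\E\big(|Y|\,|\chi_{a(Y)}(s)-\chi_{16}(s)|\ \big|\ X=x\big)\le\frac{2\min(|s|,8)^2}{8B}\le\frac{16}{B}\kappa(s)\le\frac{\kappa(s)}{54}.
\]
The function $\chi_{16}$ is $1$-Lipschitz, bounded by $8$, and equal to the identity on $[-8,8]$. With $\bar\omega_f=\min(\omega_f,16)$, this gives
\[
|\chi_{16}(f-f_0)-([f]-[f_0])|\le\bar\omega_f+\bar\omega_{f_0}.
\]
Using $|f^\star|\le1$ in \eqref{eq:GammaH}, we get
\[
\E\big(\Gamma(f,f_0)\,|\,X\big)\ge([f]-f^\star)^2-([f_0]-f^\star)^2+\bar\omega_f-5\bar\omega_{f_0}-\tfrac1{54}\kappa(f-f_0).
\]
Now $\bar\omega_f\ge\kappa(\omega_f)$. Where $\omega_{f_0}>0$ we have $|[f_0]-f^\star|\ge3$, so everywhere
\[
(f_0-f^\star)^2\ge([f_0]-f^\star)^2+6\omega_{f_0}+\omega_{f_0}^2.
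\]
As $\omega_{f_0}^2\ge256$ on $\Omega$, integration gives \eqref{eq:mean}.

\paragraph{Step 3: the fluctuations of $\Gamma$.}
Write $\Gamma(f,f_0)=\Gamma_1+\Gamma_2$, where $\Gamma_2$ is the last term of \eqref{eq:GammaH} in (H), and zero otherwise.

In regression, $\bar\gamma(f,z)$ and $W(f(x))$ are $8$-Lipschitz functions of $f(x)$. They take values in $[0,64]$ and equal their maximum when $|f(x)|\ge20$. Consequently
\begin{equation}\label{eq:Gamma1}
\Gamma_1\mathbf 1_{\Omega^c}=320\,u_g,\qquad g=(f-f_0)/40,
\end{equation}
for an admissible $u$ that does not depend on $f$. In (D), \eqref{eq:Gamma1} holds with $u=-\chi/4$, up to a term constant in $z$, on which $P-P_n$ vanishes. On $\Omega$ we have $-64\le\Gamma_1\le0$. Since $\E e^{nP_n(\Omega)}\le e^{2nP(\Omega)}$, with probability at least $1-e^{-t}$ all $f$ satisfy
\[
(P-P_n)(\Gamma_1\mathbf 1_\Omega)\le64P_n(\Omega)\le128P(\Omega)+64t/n.
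\]
In (H), since $|y|a(y)\le16B$, we have $\Gamma_2=32B\,u'_{g'}$ with $g'=(f-f_0)/a(y)$ and the admissible function $u'(z,s)=-ya(y)\chi(s)/(16B)$. Moreover $\E(a(Y)^{-2}|X)\le1$. Thus both $P\kappa(g)$ and $P\kappa(g')$ are at most $P\kappa(f-f_0)=18Q(f,f_0)$.

Fix the numerical value $\lambda$ such that $90\lambda(320+32B)=1/3$. For each $m$, apply Proposition~\ref{prop:dev} with $t+w_m$ in place of $t$ to the classes $(M_m-f_0)/40$ and $M_m-f_0$, and in (H) to $(M_m-f_0)/a$. By \eqref{eq:logHS} and $C_m\le H_m$, each $\Delta$ is at most $KD_t(f)$, where
\[
D_t(f)=(H_m+w_m+t)/n\qquad(f\in M_m).
\]
By a union bound, with probability at least $1-13e^{-t}$ all $f\in\Fc$ satisfy
\begin{align*}
(P-P_n)\Gamma(f,f_0)&\le\tfrac13Q(f,f_0)+128P(\Omega)+KD_t(f),\\
\tfrac23Q(f,f_0)&\le Q_n(f,f_0)+KD_t(f).
\end{align*}
Together with \eqref{eq:mean}, this yields
\begin{equation}\label{eq:compare}
\bar\Ec(f)-\Ec(f_0)\le P_n\Gamma(f,f_0)+Q_n(f,f_0)+KD_t(f).
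\end{equation}
Next, apply \eqref{eq:iso} to $M_m-M_{m'}$, with $t+w_m+w_{m'}$ in place of $t$. With probability at least $1-4e^{-t}$, all $f,f'\in\Fc$ satisfy
\begin{equation}\label{eq:pairs}
2Q_n(f,f')\le3Q(f,f')+KD_t(f)+KD_t(f').
\end{equation}

\paragraph{Step 4: conclusion.}
On these events, integrate \eqref{eq:compare} with respect to the balanced measure $\rho$. Then use \eqref{eq:balanced} with $f=f_0$, followed by \eqref{eq:pairs}. We obtain
\[
\int\bar\Ec\,d\rho-3\iint Q\,d\rho\,d\rho\le\Ec(f_0)+\pen(f_0)+\frac1n+\int(KD_t-\pen)\,d\rho,
\]
with $K$ independent of the penalty. If $K_1\ge K$, the last integral is at most $Kt/n$. By \eqref{eq:gain}, the left-hand side is at least $\Ec(\tilde f)$. Replacing $t$ by $t+\log17$ gives the theorem, and integrating the tail gives the bound in expectation. \qed

\subsection{Proof of Proposition~\ref{prop:select}}\label{app:select}

Let $\Ec^\circ(f)=P\Gamma(f,f^\star)$. We have $\Ec([f])\le\bar\Ec(f)\le\Ec^\circ(f)\le\Ec(f)$, by \eqref{eq:clip} in (B) and with equalities in (D). Also $P\kappa(f-f^\star)\le2\bar\Ec(f)$. The representation \eqref{eq:Gamma1} holds with $f^\star$ in place of $f_0$ and $\Omega=\emptyset$.

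Apply \eqref{eq:dev} and \eqref{eq:logHS} to $(M_m-f^\star)/40$, with $\lambda=\varepsilon/3200$ and $t+w_m$. If $K_3$ is large enough, then with probability at least $1-4e^{-t}$,
\[
|\Ec^\circ(f)-P_n\Gamma(f,f^\star)|\le\varepsilon\Ec^\circ(f)+\pen(f)+\frac{Kt}{n\varepsilon}\qquad(f\in\Fc).
\]
The function $P_n\Gamma(f,f^\star)+\pen(f)$ differs from $\crit(f)$ by a term independent of $f$. Hence, for all $f\in\Fc$,
\[
(1-\varepsilon)\Ec^\circ(\hat f)\le(1+\varepsilon)\Ec^\circ(f)+2\,\pen(f)+\frac{2Kt}{n\varepsilon}+\frac1n.
\]
Replacing $t$ by $t+\log4$ concludes the proof. \qed

\section{Proofs of Section~\ref{sec:rates}}\label{app:rates}

\subsection{Proof of Proposition~\ref{prop:encode}}\label{app:encode}

A scalar-valued matrix product $A_1(i_1)\cdots A_{dL}(i_{dL})$ is a network on $T_L$. The node $\{1,\dots,a\}$ carries the \emph{core} $A_a$, whose entries we index by (column, row, digit). Each leaf $\{a\}$ with $a\ge2$ carries the $2\times2$ identity. We declare all entries of these leaves free and give them $\xi_\ell=1/(2dL)$. They contribute at most $KL^2$ to $H+w$. It remains to choose $\xi$ on the cores, with sum at most $1/2$ on each monomial.

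\paragraph{One level as a matrix product.}
We use the matrix form of the refinement equations \cite{DL}. The restrictions to $[0,1)$ of the integer translates of $\psi^0$ and $\psi^1$ span a finite-dimensional space. This space is stable under $h\mapsto h((i+\cdot)/2)$ for $i=0,1$. So a column vector $\Phi$ of basis functions satisfies $\Phi((i+y)/2)=S_i\Phi(y)$ for two matrices $S_0,S_1$. The mean of $\Phi$ on the dyadic interval with digits $i_1,\dots,i_l$ is then $S_{i_1}\cdots S_{i_l}\bar\Phi$, where $\bar\Phi=\int_0^1\Phi$.

Let $g_\bj$ be the part of $g$ of level $\bj$. Call the site $(l-1)d+\nu$ \emph{coarse} if $l\le j_\nu$. The word $\mathsf b$ formed by the $|\bj|$ coarse digits identifies a dyadic box. On this box, $g_\bj=c_{\mathsf b}^\top\bigotimes_\nu\Phi(y_\nu)$ for some vector $c_{\mathsf b}$, where $y_\nu$ is the fractional part of $2^{j_\nu}x_\nu$. Therefore
\begin{equation}\label{eq:product}
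E_Lg_\bj=c_{\mathsf b}^\top\,\mathbf S_1(i_1)\cdots\mathbf S_{dL}(i_{dL})\,\bar\Phi^{\otimes d}.
\end{equation}
Here $\mathbf S_a(i)$ is the identity at a coarse site. At any other site it acts as $S_i$ on the tensor factor of the corresponding coordinate. These matrices have size at most $K$. By compact support, the set $I=\{\mathsf b:c_{\mathsf b}\ne0\}$ has at most $KN_\bj$ elements.

Let $a^*$ be the last coarse site, with $a^*=0$ if $\bj=0$. The positive sites among $a^*,a^*-d,a^*-2d,\dots$ are all coarse.

\paragraph{Proof of (i).}
We omit the levels with $I=\emptyset$. If none remains, a network of rank one suffices. For $a\le a^*$, let $I_a$ be the set of prefixes of words of $I$ formed by the coarse digits at sites up to $a$. At least $(a^*-a)/d$ coarse sites come after $a$. With $U_\bj=N_\bj^\vartheta2^{(1-\vartheta)|\bj|}$, we thus have
\begin{equation}\label{eq:prefix}
|I_a|\le\min\big(KN_\bj,\,2^{|\bj|-(a^*-a)/d}\big)\le KU_\bj\,2^{-(1-\vartheta)(a^*-a)/d}.
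\end{equation}

We evaluate \eqref{eq:product} from left to right. After a site $a<a^*$, the state has one block for each element of $I_a$. The block of the prefix read so far contains $\mathbf S_1(i_1)\cdots\mathbf S_a(i_a)$, and all other blocks are zero. If this prefix is not in $I_a$, the whole state is zero. After a site $a\ge a^*$, the state is the vector $c_{\mathsf b}^\top\mathbf S_1(i_1)\cdots\mathbf S_a(i_a)$. Given $i_a$, each state is a linear function of the previous one. This defines the cores, once the initial state is absorbed in the first core and $\bar\Phi^{\otimes d}$ in the last.

For $a<a^*$, we declare free all entries that link the block of an element of $I_a$ to the block of its prefix in $I_{a-1}$. For $a\ge a^*$, all entries are free. The core $a$ then has at most $K|I_a|$ free entries if $a\le a^*$, and at most $K$ otherwise. On this core take
\[
\xi_\ell=\frac1{8(1+a^*-a)^2}\quad(a\le a^*),\qquad\xi_\ell=\frac1{4dL}\quad(a>a^*).
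\]
These values sum over $a$ to at most $1/2$. By \eqref{eq:prefix}, the cores contribute at most $K(U_\bj+L^2)$ to $H$. The same bound holds for the sum of their ranks, since each column contains a free entry.

Order the blocks lexicographically. The prefix map $I_a\to I_{a-1}$ is non-decreasing and onto. Hence consecutive free entries of a core have indices that differ by at most $K$. The only exceptions are at most $K$ jumps in the core $a^*$, each of size at most $K2^{L}$. The total length of the patterns is therefore also at most $K(U_\bj+L^2)$.

Finally, we represent $\sum_\bj E_Lg_\bj$ by the direct sum of these products. The inner cores are block diagonal, the first and last cores are concatenated, and the identity leaves are shared. Each monomial uses the cores of a single summand, so the chosen $\xi$ remains feasible. Passing from one summand to the next in a core adds at most $KL$ to the length of its pattern. There are at most $L^d$ summands and $dL$ cores, which proves (i).

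\paragraph{Proof of (ii).}
For a level $\bj$, let $c(a)$ be the number of coarse sites up to $a$. Expand \eqref{eq:product} over the component of $c_{\mathsf b}$ and over the index between $\mathbf S_a$ and $\mathbf S_{a+1}$. This writes $E_Lg_\bj$ as a sum of at most $K$ terms. Each is a function of $\mathsf b$, times a function of $(i_1,\dots,i_a)$, times a function of the remaining digits. So the unfolding of $E_Lg_\bj$ at the cut after $a$ has rank at most $K2^{\min(c(a),|\bj|-c(a))}$.

Let $a_\bj$ be the smallest $a\ge0$ with $c(a)\ge|\bj|/2$. Any $d$ consecutive sites up to $a^*$ contain a coarse one, and $c(a)=|\bj|$ for $a\ge a^*$. The rank is thus at most $K(1+2^{|\bj|/2-|a-a_\bj|/d})$. Since $\delta=0$, summing over the levels bounds the rank of $E_Lg$ by
\[
K(L+2^{J/2}\beta_a),\qquad\beta_a=\sum_{\bj\in\Jc,\,|\bj|\le J}2^{-(J-|\bj|)/2-|a-a_\bj|/d},
\]
where $\sum_a\beta_a\le K$ and $\beta_{a-1}\le2\beta_a$. Successive rank factorizations give a matrix product with these ranks. Its core $a$ has at most $K(L^2+2^J\beta_a^2)$ entries. On this core take
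\[
\xi_\ell=\frac{\beta_a}{4\sum_{a'}\beta_{a'}}+\frac1{4dL}.
\]
This is feasible. As $\beta_a\log(K/\beta_a)$ is bounded,
\[
H\le KL^3\log(4dL)+K2^J\sum_a\beta_a^2\log(K/\beta_a)\le K(L^4+2^J).
\]
For a full network $w\le2C\le2H$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:proofrates}

Put $\tau=2/(2\sigma+1)$. The assumption on $\sigma$ means $\tau<\min(p,2)$. The rate in \eqref{eq:rate} is $V_n/n$, where $V_n=n^{\tau/2}(\log n)^{\delta(1-\tau/q)_+}$.

\paragraph{Upper bounds.}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:select}, it suffices to find $m$ and $f\in M_m$ with
\begin{equation}\label{eq:goal}
n\|f-f^\star\|^2_{L^2([0,1)^d)}+H_m+w_m\le KV_n.
\end{equation}
Expand an extension of $f^\star$ and keep only the basis functions whose support meets the cube. There are at most $K2^{|\bj|}$ of them at level $\bj$. If $p>2$, H\"older's inequality shows that \eqref{eq:besov} remains bounded with $p$ replaced by $2$. We thus assume $p\le2$, and set $b_\bj=2^{|\bj|(1/\tau-1/p)}\|\theta_\bj\|_{\ell^p}$, so that $\|b\|_{\ell^q}\le K$.

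Any partial sum $g$ with levels $|\bj|\le J$ has Lipschitz constant at most $K2^{2J}$. We will have $J\le K\log n$ and take $L=2J+\lceil\log_2n\rceil+1$. Then $\|g-E_Lg\|_\infty\le K/n$, and the powers of $L$ in Proposition~\ref{prop:encode} are at most $KV_n$.

For full networks, $p=2$ and $\delta=0$. Keep all levels with $|\bj|\le J$, where $2^J\asymp n^{\tau/2}$. The squared error is at most $K2^{-2\sigma J}\le KV_n/n$, and Proposition~\ref{prop:encode}(ii) gives \eqref{eq:goal}.

For sparse networks, note that $\|\theta_\bj\|_{\ell^2}\le K2^{-|\bj|(1/\tau-1/p)}$. We can therefore choose $J\le K\log n$ with $\sum_{|\bj|>J}\|\theta_\bj\|_{\ell^2}^2\le1/n$. Let $g$ retain the coefficients with $|\bj|\le J$ and modulus larger than $n^{-1/2}$. Set $y_\bj=\sqrt n\,2^{-|\bj|/\tau}b_\bj$. Summing over the coefficients $\theta$ of level $\bj$, we have
\[
N_\bj+n\sum_{\theta\ \text{discarded}}\theta^2\le\sum_\theta\min\big(1,(\sqrt n|\theta|)^p\big)\le K2^{|\bj|}\min(1,y_\bj^p).
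\]
Choose $p'\in(\tau,p)$, with $p'<q$ if $q>\tau$. Apply Proposition~\ref{prop:encode}(i) with $\vartheta=p'/p$. For $f=E_Lg$, the left-hand side of \eqref{eq:goal} is at most $K(\Sigma+V_n)$, where
\[
\Sigma=\sum_{|\bj|\le J}2^{|\bj|}\min\big(1,y_\bj^{p'}\big).
\]
If $q\le\tau$, the inequality $\min(1,y^{p'})\le y^\tau$ gives $\Sigma\le n^{\tau/2}\sum_\bj b_\bj^\tau\le KV_n$.

If $q>\tau$, let $N\asymp(\log n)^\delta$ bound the number of levels with a given $|\bj|\le J$, and put $x=\sqrt n\,N^{-1/q}$. H\"older's inequality gives $\sum_{|\bj|=l}b_\bj^{p'}\le KN^{1-p'/q}$. Hence
\[
\Sigma\le KN\sum_{l\in\Z}\min\big(2^l,\,x^{p'}2^{l(1-p'/\tau)}\big)\le KNx^\tau\le KV_n,
\]
because the terms decay geometrically on both sides of $2^l=x^\tau$.

\paragraph{Lower bound.}
This is the classical hypercube argument. Let $N=1$ if $q\le\tau$ or $\delta=0$. Otherwise let $N=\lceil c_0(\log n)^\delta\rceil$, with $c_0>0$ small. For large $n$, we can choose $l$ with $2^l\asymp(\sqrt n\,N^{-1/q})^\tau$, and $N$ levels in $\Jc$ with $|\bj|=l$ whose coordinates are all at least a fixed positive multiple of $l$. These levels contain $N'\asymp N2^l\asymp V_n$ basis functions $\psi_1,\dots,\psi_{N'}$ supported in the cube.

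For $\epsilon\in\{\pm1\}^{N'}$, let $f_\epsilon=cn^{-1/2}\sum_k\epsilon_k\psi_k$. By \eqref{eq:besov}, its quasi-norm is at most $Kcn^{-1/2}2^{l/\tau}N^{1/q}\le Kc$. So $f_\epsilon\in\mathcal B$ for a small fixed $c>0$. Since $\tau<2$, we also have $\|f_\epsilon\|_\infty\le KN2^{l/2}n^{-1/2}\le1/2$ for large $n$.

Let $X$ be uniform, and let $Y\in\{\pm1\}$ have conditional mean $f_\epsilon(X)$. If $\epsilon$ and $\epsilon'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the two samples is at most $Kn\|f_\epsilon-f_{\epsilon'}\|^2_{L^2}=4Kc^2$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, every estimator of $\epsilon$ then has a worst-case expected Hamming error of at least $c'N'$, with $c'>0$ independent of $n$. Apply this to the signs of the coefficients of an arbitrary estimator of $f_\epsilon$. By orthonormality, its worst-case risk is at least $c^2c'N'/n\asymp V_n/n$. \qed

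\end{document}
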